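# A Short Proof of the Regret Bound for Multi-Armed Bandits with Bounded Arm Memory

Claude

*Autonomous unpublished manuscript*

#### Abstract

The UCB-M algorithm of Roy Chaudhuri and Kalyanakrishnan (2020) plays a $K$-armed stochastic bandit while keeping statistics of only $M$ arms. Their main theorem bounds its regret after $T$ pulls by $O\big(KM+(K^{3/2}/M)\sqrt{T\log(T/KM)}\big)$. We give a one-page proof of this theorem, for the same algorithm and the same range of parameters. The proof has one lemma, and the only concentration result it uses is Hoeffding's inequality. It quotes no theorem about bandits. The lemma identifies a single random variable that controls both the regret of a run of UCB1 and the quality of its most played arm.

Separately, we show that the random shuffle in UCB-M brings its regret within logarithmic factors of $\sqrt{KT}$ whenever the original bound is non-trivial.

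## 1 Introduction

In a stochastic multi-armed bandit (Robbins 1952), an agent repeatedly samples one of $K$ unknown distributions and tries to do nearly as well as the best of them. Standard algorithms such as UCB1 (Auer, Cesa-Bianchi, and Fischer 2002) keep a count and an average for every arm. Liau et al. (2018) showed that sub-linear regret is possible with a constant number of arms in memory. Roy Chaudhuri and Kalyanakrishnan (2020) then proposed UCB-M, which accepts any memory size $M\ge2$. It runs UCB1 on a few arms at a time and carries the most played arm from each run into the next. Their Theorem 4.1, from which they also derive their result for infinitely many arms, is our subject.

The original proof imports two results: the problem-independent regret bound for UCB1, and the bound of Bubeck, Munos, and Stoltz (2009) on the simple regret of the most played arm. It splits the regret into two parts, one for each result, and sums the parts separately, through six lemmas and two corollaries. Rathod (2021) uses the same two results and the same split for a variant whose phases grow faster.

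Our proof removes both imported results and the split. One elementary lemma, proved here in full, attaches a single loss to each run of UCB1. The regret is then bounded by one chain of inequalities and one geometric series. We retain from the original proof the observation that losses accumulate only from the last visit of an optimal arm to the memory.

Later work obtains regret close to $\sqrt{KT}$ with small memory (Agarwal, Khanna, and Patil 2022; He, Ye, and Zhang 2024; Huang et al. 2026). Those results concern different algorithms, which are given the horizon in advance, and so do not yield the theorem about UCB-M. In Section 4.2 we show that UCB-M itself attains a comparable rate. To our knowledge this is new. The short proof does not depend on it.

## 2 Problem Definition

A bandit instance has a set $\mathcal A$ of $K$ arms. Each pull of arm $a$ returns an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_a$. Let $a^*$ be an arm with the largest mean, $\mu^*$.

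**Regret Minimisation.** If $a_t$ is the arm chosen on pull $t$, the regret at horizon $T$ is

$$\mathbb R_T^*=\sum_{t=1}^T\mathbb E[\mu^*-\mu_{a_t}].$$

The expectation covers the rewards and the algorithm's own randomness. The algorithm is not told $T$.

**Arm Memory.** The algorithm holds statistics for at most $M$ arms at a time and may pull only those arms. We call this set the arm memory.

**UCB1.** Given a set $S$ of arms, UCB1 first pulls each once. Thereafter, having made $t$ pulls, it pulls an arm with the largest index $\hat\mu_{a,n}+\sqrt{2\ln t/n}$. Here $n$ is the number of pulls of $a$ so far in this run, and $\hat\mu_{a,n}$ is their average reward. Ties are broken arbitrarily.

**Concentration.** We use the following inequality of Hoeffding (1963). If $\hat\mu$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, then $\Pr\{|\hat\mu-\mu|>u\}\le2e^{-2nu^2}$ for all $u>0$.

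## 3 Key Intuitions

Consider a run of $b$ pulls of UCB1 on a set $S$. Let $N_a$ be the number of pulls that arm $a$ receives, and let $\delta_a=\max_{c\in S}\mu_c-\mu_a$ be its gap within $S$. UCB-M needs the pulls to be good on average, and it needs the most played arm to be good. Deducing the second property directly from the first costs a factor of $M$, which the theorem cannot afford. This is why the original proof needs two separate results.

**One Loss for Both Purposes.** Both properties follow, on every sample path, from a bound on $\max_aN_a\delta_a^2$. We therefore estimate this maximum and nothing else.

**Bounding the Maximum.** The usual analysis of UCB1 bounds $\mathbb E[N_a]$ arm by arm, which does not control the expected maximum well enough. Instead we count the rounds on which *any* confidence interval fails. UCB1 consults its indices only after pulling every arm, so on round $t$ there are at most $t$ arms to consider. The union bound over arms is then absorbed in a convergent series, and the expected count is below 2 however large $S$ is.

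**Lemma 3.1.** *Let UCB1 make $b$ pulls on a set $S$, where $2\le|S|\le M\le b$, and let $\hat a$ be a most played arm. Define the loss of the run as*

$$\varepsilon=\sqrt{\frac Mb\,\max_{a\in S}N_a\delta_a^2}.$$

1. *On every sample path, $\delta_{\hat a}\le\varepsilon$ and $\frac1b\sum_{a\in S}N_a\delta_a\le\varepsilon$.*
2. *$\mathbb E[\varepsilon]\le\sqrt{M(8\ln b+3)/b}$.*

The proof is in Appendix A, and its ingredients are classical. The comparison of indices is that of Auer, Cesa-Bianchi, and Fischer (2002). The pigeonhole bound on the most played arm is used by Bubeck, Munos, and Stoltz (2009). Treating all arms together is familiar from the "clean event" analysis for a known horizon (Slivkins 2019, Chapter 1). Our contribution is to take the maximum inside the expectation, so that one estimate serves the whole analysis of UCB-M.

## 4 Analysis for Finite-armed Bandit Instances

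### 4.1 Upper-Bounding Conventional Regret

Let $2\le M<K$. Put $h=\lceil(K-1)/(M-1)\rceil$ and $b_w=2^{w-1}M(M+2)$.

> **Algorithm 1: UCB-M** (Roy Chaudhuri and Kalyanakrishnan 2020)
>
> Shuffle the arms uniformly at random, and let $\hat a$ be the first arm.
>
> In each phase $w=1,2,\dots$, until the horizon is reached:
>
> 1. List the $K-1$ arms other than $\hat a$ in the shuffled order. Cut the list into $h$ consecutive groups of $M-1$ arms (the last may be smaller).
> 2. For each group in turn, execute one *sub-phase*: run UCB1 afresh for $b_w$ pulls on the group together with $\hat a$, and then set $\hat a$ to the most played arm.

Algorithm 1 follows the authors' verbal description, in which every arm is loaded in every phase. Their proof also relies on this. The index arithmetic of their pseudocode, read literally, can skip an arm: with $K=4$ and $M=3$ the last arm is never loaded. Our proof of Theorem 4.1 holds for any way of forming the arm memories, each of between 2 and $M$ arms, with the following two properties.

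- **Forwarding.** The most played arm of a sub-phase is in memory during the next sub-phase.
- **Coverage.** Each arm is in memory during some sub-phase of each phase.

**Theorem 4.1** (Roy Chaudhuri and Kalyanakrishnan 2020, with explicit constants). *For every instance with $K$ arms, every $M$ with $2\le M<K$, and every horizon $T>KM^2(M+2)$, UCB-M satisfies*

$$\mathbb R_T^*\le4KM+182\,\frac{K^{3/2}}M\sqrt{T\ln\frac T{KM}}.$$

**Proof Summary.** By Lemma 3.1, both the average pull of a sub-phase and the arm it forwards are within its loss of the best arm in memory. By coverage, $a^*$ was in memory during the previous phase. Hence the regret per pull in a sub-phase is at most the sum of the $2h$ losses in the current and previous phases. Summing over phases gives a geometric series. Appendix A contains the entire proof, including that of the lemma.

### 4.2 Effect of the Random Shuffle

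The argument above holds for every ordering of the arms, and lets the forwarded arm deteriorate in every sub-phase. In a random order, the accumulated deterioration is governed by a number of *records*, whose expectation is only $O(\log 2h)$.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, and with $\tau=T/(KM)$, Algorithm 1 satisfies*

$$\mathbb R_T^*=O\left(KM+\frac{K^2}M\ln\tau+\ln\Big(\frac{2K}M\Big)\sqrt{KT\ln\tau}\right).$$

The proof is in Appendix B. The bound of Theorem 4.1 is below the trivial bound $T$ only if $T\ge(K^3/M^2)\ln\tau$. In that range the first two terms above are each at most $\sqrt{KT\ln\tau}$. Thus, wherever the original bound is informative, its factor $K^{3/2}/M$ can be replaced by $\sqrt K\ln(2K/M)$.

## 5 Conclusion

The regret bound for UCB-M follows from one estimate for UCB1, namely that $\mathbb E[\max_aN_a\delta_a^2]$ is logarithmic in the length of the run. No separate theory of simple regret is needed. Taking the shuffle into account brings the bound within logarithmic factors of the $\Omega(\sqrt{KT})$ lower bound for unrestricted memory (Auer et al. 2002), once $T\ge(K^3/M^2)\ln\tau$. We do not know whether the factor $\ln(2K/M)$ in Theorem 4.2 is necessary.

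## A Proof of Theorem 4.1 from Section 4.1

**Proof of Lemma 3.1.** *Part 1.* By definition, $\delta_a\sqrt{N_a}\le\varepsilon\sqrt{b/M}$ for every $a\in S$. Since $N_{\hat a}\ge b/M$, we get $\delta_{\hat a}\le\varepsilon$. Since $\sum_a\sqrt{N_a}\le\sqrt{Mb}$ by the Cauchy–Schwarz inequality, we get $\sum_aN_a\delta_a\le\varepsilon b$.

*Part 2.* Draw each arm's rewards in advance, so that $\hat\mu_{a,n}$ is defined for all $n$. Call $t\in\{|S|,\dots,b-1\}$ *bad* if $|\hat\mu_{a,n}-\mu_a|>\sqrt{2\ln t/n}$ for some $a\in S$ and $1\le n\le t$. There are $|S|\,t\le t^2$ pairs $(a,n)$, and by Hoeffding's inequality each has such a deviation with probability at most $2t^{-4}$. So the number $B$ of bad $t$ satisfies

$$\mathbb E[B]\le\sum_{t\ge2}2t^{-2}<2.$$

Suppose $t$ is not bad, and pull $t+1$ goes to an arm $a$ that has been pulled $n\ge1$ times. The index of $a$ is at most $\mu_a+2\sqrt{2\ln t/n}$. It is also at least the index of the best arm in $S$, which is at least $\mu_a+\delta_a$. Hence $n\delta_a^2\le8\ln b$.

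Different pulls of $a$ have different values of $n$. Adding the initial pull and the at most $B$ pulls that follow a bad $t$, we obtain

$$N_a\le1+B+\frac{8\ln b}{\delta_a^2}\qquad\text{for every }a\text{ with }\delta_a>0.\tag{1}$$

As $\delta_a\le1$, this gives $\max_aN_a\delta_a^2\le1+B+8\ln b$. Therefore $(\mathbb E[\varepsilon])^2\le\mathbb E[\varepsilon^2]\le M(8\ln b+3)/b$. $\square$

**Proof of Theorem 4.1.** We have $K/M\le h\le(K+M-3)/(M-1)\le2K/M$, the last step because $M(M-3)\le K(M-2)$. So the first phase has $hb_1\le4KM<T$ pulls.

Let $x\ge2$ be the phase containing pull $T$. Let the algorithm finish this phase, which can only increase the regret. Phase $x-1$ ends before pull $T$, so $b_x<2T/h$. Put $L=8\ln b_x+3$ and $\tau=T/(KM)$. Since $\tau>M(M+2)\ge8$, we have $b_x<2M^2\tau<2\tau^2$. Thus

$$L\le21\ln\tau\qquad\text{and}\qquad\sum_{w\le x}\sqrt{b_w}\le(2+\sqrt2)\sqrt{2T/h}.\tag{2}$$

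Number the sub-phases consecutively. For sub-phase $i$, let $\nu_i$ be the largest mean in memory, $m_i$ the average of $\mu_{a_t}$ over its pulls, and $\varepsilon_i$ its loss. Part 1 of Lemma 3.1, together with forwarding, gives

$$\nu_{i+1}\ge\nu_i-\varepsilon_i\qquad\text{and}\qquad m_i\ge\nu_i-\varepsilon_i.\tag{3}$$

Let $i$ belong to phase $w$, where $2\le w\le x$. By coverage, $\nu_s=\mu^*$ for some sub-phase $s$ of phase $w-1$. Chaining (3) from $s$ to $i$ gives

$$\mu^*-m_i\le\varepsilon_s+\varepsilon_{s+1}+\dots+\varepsilon_i.$$

This sum contains only losses from the $2h$ sub-phases of phases $w-1$ and $w$, so it is at most the total of those $2h$ losses. Apply Part 2 of Lemma 3.1 to each of them, conditionally on the history before its sub-phase. Each has expectation at most $\sqrt{ML/b_{w-1}}$, and so $\mathbb E[\mu^*-m_i]\le2h\sqrt{2ML/b_w}$.

Phase $w$ has $hb_w$ pulls. Using (2) and $h\le2K/M$,

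$$\begin{aligned}
\mathbb R_T^*&\le4KM+2h^2\sqrt{2ML}\sum_{w=2}^x\sqrt{b_w}\\
&\le4KM+14\sqrt{h^3MLT}\\
&\le4KM+182\,\frac{K^{3/2}}M\sqrt{T\ln\tau}.\qquad\square
\end{aligned}$$

## B Proof of Theorem 4.2 from Section 4.2

This appendix is not needed for Theorem 4.1. We keep the notation of Appendix A. Fix a phase $w$ with $2\le w\le x$ and a sub-phase $i$ in it, and put $\theta=\sqrt{2ML/b_{w-1}}$.

Call the most played arm of a sub-phase its *winner*. Say that sub-phase $j$ *errs* if its winner has mean below $\nu_j-\theta$. Sub-phases that do not err behave like the imprecise comparators studied by Acharya et al. (2018).

Write $\Delta_a=\mu^*-\mu_a$, and let $g_j$ be the smallest $\Delta_a$ in the group of sub-phase $j$. Call a sub-phase $j\le i$ of phase $w-1$ or $w$ a *record* if $g_j<g_{j'}$ whenever $j<j'\le i$. Let $r$ be the number of records.

**Lemma B.1.** *If no sub-phase of phases $w-1$ and $w$ errs, then $\mu^*-\nu_i\le(2r+1)\theta$.*

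*Proof.* Let $j_0$ be a sub-phase of phase $w-1$ with $a^*$ in memory, and let $j_1<\dots<j_q=i$ be the records after it. Set $v_0=0$, $v_k=g_{j_k}$ for $1\le k\le q$, and $v_{q+1}=\infty$. This sequence is non-decreasing. For $k<q$, the last minimiser of $g_j$ over $j_k<j\le i$ is a record, so $g_j\ge v_{k+1}$ throughout that range.

Take the least $k$ with $v_{k+1}>v_k+2\theta$. Then $v_k\le2k\theta\le2r\theta$. The winner $a$ of sub-phase $j_k$ has $\Delta_a\le v_k+\theta$. Every arm in a later group, up to sub-phase $i$, is worse than $a$ by more than $\theta$, and so cannot win against it. Thus $a$ is in memory during sub-phase $i$. $\square$

The next lemma adapts the classical count of records in a random permutation (Rényi 1962). It allows for the one arm that is left out of the groups in each phase, whose identity may depend on the shuffle.

**Lemma B.2.** *$\mathbb E[r]\le10+8\ln h$.*

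*Proof.* Consider either of the two phases, and number its groups $1,\dots,h$. Let $\ell$ be the last of them to be loaded by sub-phase $i$. For $j<\ell$, consider the window of positions

$$(j-1)(M-1)+1,\ \dots,\ (\ell-1)(M-1)+1$$

in the shuffled order of all $K$ arms. Omitting one arm shifts positions by at most one. So group $j$ lies within the first $M$ positions of the window, and all but at most one of the arms in the remaining positions belong to groups $j+1,\dots,\ell$.

Rank the arms by mean, breaking ties in a way fixed before the shuffle. If group $j$ gives a record, one of the two best arms of the window must occupy one of its first $M$ positions. This has probability at most

$$\frac{2M}{(\ell-j)(M-1)+1}\le\frac4{\ell-j}.$$

Summing over $j<\ell$ and adding 1 for group $\ell$ gives at most $5+4\ln h$ expected records in each phase. $\square$

**Proof of Theorem 4.2.** If a sub-phase of phase $w-1$ or $w$ errs, then (1), applied to its winner, gives

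$$\frac{b_{w-1}}M\le1+B+\frac L{\theta^2}=1+B+\frac{b_{w-1}}{2M}.$$

Since $\mathbb E[1+B]<3$, Markov's inequality bounds the probability of this by $6M/b_{w-1}=12M/b_w$. Hence the probability that any of the $2h$ sub-phases errs is at most $24hM/b_w$.

Also $\mathbb E[\varepsilon_i]\le\theta$ by Lemma 3.1. Combining (3) with Lemmas B.1 and B.2,

$$\mathbb E[\mu^*-m_i]\le(22+16\ln h)\,\theta+\frac{24hM}{b_w}.$$

Multiply by the $hb_w$ pulls of phase $w$, and sum over $w$ using (2). This gives

$$\mathbb R_T^*\le4KM+24xh^2M+O\big(\ln(2h)\sqrt{hMLT}\big).$$

The theorem follows from $h\le2K/M$ and $x\le\log_2b_x\le L\le21\ln\tau$. $\square$
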